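\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hp}{\hat\varphi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator*{\argmin}{argmin}

\title{Exactly Universal and Rate-Optimal Distance Kernels\\
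under a Ricci Curvature Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel on a metric space can be built by composing a Euclidean kernel with
the distances to finitely many landmarks. In general it is only approximately
universal, and the number of landmarks must grow with the precision. We show
that on compact subsets of any $\mathrm{RCD}(K,N)$ space, that is of any
possibly singular Riemannian space with Ricci curvature at least $K$ and
dimension at most $N$, random landmarks almost surely give an exactly universal
kernel as soon as there are more than $2N$ of them. On non-collapsed spaces,
$2N+1$ landmarks also approximate Lipschitz functions with an RKHS norm of
optimal order, and $N+3$ landmarks give the minimax rate in ridge regression.
The proofs rest on a volume inequality for the set of points that are almost
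equidistant from two given points.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Kernels on Curved Spaces and Related Works}

Data lying on a manifold or on a shape space often come with little more than a
way to compute distances. These cannot simply be inserted into a Gaussian, since
$\exp(-t\,d(x,y)^2)$ is positive definite for all $t>0$ only on flat spaces
\cite{FLH15,Jay15}. Heat and Mat\'ern kernels avoid this obstruction
\cite{CKP14,Bor20}, but rely on the spectral decomposition of the Laplacian.
Invariant kernels \cite{Sai26} rely on a large symmetry group.

Another approach is to choose landmarks $z_1,\dots,z_J$, represent $x$ by the
vector $(d(x,z_j))_j$, and apply a Euclidean kernel. Building on \cite{CS10},
Tanguy \cite{Tan25} proved that a dense sequence of landmarks gives a universal
kernel on any compact metric space, and that a finite $\eta$-covering gives an
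\textit{approximately} universal one. This leaves three difficulties. There is a
residual error. This error involves the norm of an approximant of the target,
for which no bound is given. Finally, a covering has about $\eta^{-N}$ points in
dimension $N$. Related landmark kernels appear in \cite{Wu18} and in
\cite{NAR26}, where universality is proved under the hypothesis that the
features are injective.

We show that a lower bound on the Ricci curvature removes all three
difficulties. A number of landmarks that depends only on the dimension gives
exact universality, together with polynomial bounds on the norm. With a lower
bound on the volume these bounds are optimal, and they match those of Sobolev
kernels on a Euclidean cube. No smoothness, sectional curvature or injectivity
radius enters the constants.

The geometric question is whether finitely many distances determine a point. The
least number that does so is called the metric dimension \cite{BB13}. On a fixed
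closed manifold, a fine enough net gives a bi-Lipschitz embedding \cite{KK11},
with a number of points that depends on the manifold. Under a lower sectional
curvature bound, distances provide local coordinates through the comparison of
angles, see for example \cite{Zol19}. This tool is lost under a Ricci bound,
where the angle between two geodesics may not exist \cite{CN13}.

The closest earlier result is due to Colding and Naber \cite[Lemma 2.2]{CN13}.
For two points of the almost Euclidean part of a non-collapsed Ricci limit, they
show that a definite proportion of landmarks $z$ satisfy
$|d(x,z)-d(y,z)|\geq d(x,y)/2$. It also follows from the uniqueness of optimal
transport plans \cite{GRS16} that the exact bisector of two points is
negligible. Neither statement suffices to separate all pairs with finitely many
landmarks. For this we bound the proportion of landmarks that \textit{almost}
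fail, at arbitrary points and with collapsing allowed. The step from such a
bound to injectivity is the covering argument known for random linear
projections \cite{SYC91,HK99,BGS20}.

\subsection{Elements of RKHS Theory and of Ricci Curvature}

Throughout, $(M,d,m)$ is an $\mathrm{RCD}(K,N)$ space with $K\leq 0$ and
$1<N<\infty$, not reduced to a point, and $m$ has full support. Examples are the
complete $N$-dimensional Riemannian manifolds with $\mathrm{Ric}\geq K$, their
measured Gromov--Hausdorff limits, and finite-dimensional Alexandrov spaces.
Balls $B(x,r)$ in $M$ are closed, and $d_x:=d(x,\cdot)$. We use only the
following facts, which are classical for manifolds.
\begin{itemize}
\item[(R1)] \textit{Bishop--Gromov inequality} \cite{Stu06}. The space is
geodesic, its balls are compact, and
$m(B(x,r))\leq C(K,N)(r/\sigma)^N m(B(x,\sigma))$ for $0<\sigma\leq r\leq 10$.
\item[(R2)] \textit{First-order calculus} \cite{Che99,Gig15}. For Lipschitz
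$f,g$ there is a function $\langle\nabla f,\nabla g\rangle\in L^\infty(m)$,
symmetric and bilinear in $(f,g)$, which obeys the Leibniz and chain rules.
Moreover $|\nabla f|^2:=\langle\nabla f,\nabla f\rangle\geq0$, and
$|\nabla d_x|^2=1$ almost everywhere.
\item[(R3)] \textit{Laplacian comparison} \cite[Corollary 5.15]{Gig15}. Let
$b:=\sqrt{(N-1)|K|}$ and $\ell(t):=(N-1)/t+b$. For every Lipschitz $\phi\geq0$
with compact support in $M\setminus\{x\}$,
\[
-\int\langle\nabla\phi,\nabla d_x\rangle\dd m\leq\int\phi\,\ell(d_x)\dd m .
\]
\end{itemize}
These facts, and hence our theorems, also hold in some sub-Riemannian spaces,
such as the Heisenberg group with $K=0$ and $N=5$ \cite{Jui09,CM20}.

The input space is a non-empty compact set $\X\subset M$. After rescaling $d$
and $m$, we assume that $\X\subset\Omega:=B(o,1)$ and $m(\Omega)=1$.

\begin{definition}
The space is \textit{non-collapsed} if
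\[
\Theta:=\sup\{r^{-N}m(B(x,r)):x\in\Omega,\ 0<r\leq1\}\in[1,+\infty]
\]
is finite.
\end{definition}

If $m$ is proportional to the Hausdorff measure $\mathcal H^N$, as on an
$N$-dimensional manifold, Bishop's inequality \cite{DG18} gives
$\Theta\leq C(K,N)/\mathcal H^N(\Omega)$.

\begin{assumption}\label{ass}
We fix $s>0$ and $A\geq1$ with the following properties.
\begin{itemize}
\item[i)] For $x\in\X$ and $0<\sigma\leq r$, every $\sigma$-separated subset of
$\X\cap B(x,r)$ has at most $A(r/\sigma)^s$ points.
\item[ii)] The landmarks $z_1,\dots,z_J$ are independent, with a common law
$\nu\leq A\,m|_\Omega$.
\end{itemize}
\end{assumption}

By (R1), one can always take $s=N$. A smaller $s$ describes inputs of low
intrinsic dimension. The law $\nu$ may be concentrated in a small ball, and it
may be carried by $\X$ whenever $m(\X)>0$.

Following \cite{Tan25}, we define the $1$-Lipschitz map
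\[
\hp:\X\longrightarrow\R^J,\qquad \hp(x):=J^{-1/2}\,(d(x,z_j))_{j=1}^J .
\]
It takes its values in the closed ball $W$ of radius $2$. A continuous kernel on
a compact set is \textit{universal} if its Reproducing Kernel Hilbert Space
(RKHS) is uniformly dense in the continuous functions.

\begin{definition}
Let $k_W$ be a universal kernel on $W$, for instance a radial or a Taylor kernel
\cite{MXZ06,SC08}. The associated \textit{distance kernel} on $\X$ is
$\hat k(x,y):=k_W(\hp(x),\hp(y))$, and $\hat H$ denotes its RKHS.
\end{definition}

By \cite[Theorem 4.21]{SC08}, $\hat H$ consists of the functions $g\circ\hp$
with $g$ in the RKHS $H_W$ of $k_W$, and
$\|g\circ\hp\|_{\hat H}\leq\|g\|_{H_W}$. Hence $\hat k$ is universal if and only
if $\hp$ is injective. For rates we use the radial kernels
\begin{equation}\label{eq:ka}
\hat k_a(x,y):=\exp\left(-\|\hp(x)-\hp(y)\|^a\right),\qquad 0<a<2 .
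\end{equation}
The Fourier transform of $e^{-\|\cdot\|^a}$ on $\R^J$ is comparable to
$(1+\|\cdot\|)^{-J-a}$ \cite{BG60}. The corresponding RKHS on $\R^J$ is
therefore the Sobolev space $H^{(J+a)/2}(\R^J)$, with an equivalent norm
\cite[Corollary 10.13]{Wen05}.

\begin{definition}
Let $\Lip$ be the set of $1$-Lipschitz functions $\X\to[-1,1]$. The
\textit{approximation cost} of a kernel $k$ on $\X$ with RKHS $H$ is
\[
\Lambda_k(\eps):=\sup_{f\in\Lip}\ \inf\{\|h\|_H:h\in H,\ \|h-f\|_\infty\leq\eps\}.
\]
\end{definition}

The letter $C$ denotes constants that depend only on $K,N,A,s,J,a$, and
$C_\Theta$ denotes constants that may also depend on $\Theta$. Expectations of
suprema may be read as outer expectations, since the proofs provide measurable
majorants.

\subsection{Outline and Contributions}

For $\X=\Omega$ and an integer $N\geq2$, the results read as follows.
\begin{center}
\begin{tabular}{llll}
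\hline
Landmarks & Spaces & Conclusion & \\
\hline
$N+1$ & all & $\hat H$ is dense in $L^p(P)$, for any given $P$
  & Theorem~\ref{thm:univ}\\
$2N+1$ & all & $\hat k$ is universal & Theorem~\ref{thm:univ}\\
$2N+1$ & all & $\Lambda_{\hat k_a}(\eps)$ is polynomial in $1/\eps$ ($a<1$)
  & Theorem~\ref{thm:cost}\\
$2N+1$ & non-collapsed
  & $\Lambda_{\hat k_a}(\eps)$ has order $\eps^{1-(N+a)/2}$ ($a<1$)
  & Theorem~\ref{thm:cost}\\
$N+3$ & non-collapsed & ridge regression has risk $O(n^{-2/(N+2)})$
  & Theorem~\ref{thm:krr}\\
\hline
\end{tabular}
\end{center}

\paragraph{Exact universality in Section~\ref{sec:univ}}
Theorem~\ref{thm:bisector} bounds the measure of $\{|d_x-d_y|\leq\eta\}$
linearly in $\eta$. We deduce a tail bound for the error made when locating a
point from its features, and then Theorem~\ref{thm:univ}. Three examples
complete the picture: the number $2N+1$ cannot be lowered, the result fails for
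non-Riemannian spaces with the same curvature bound, and there is a
non-collapsed space on which no finite family of landmarks makes $\hp$
bi-Lipschitz.

\paragraph{Optimal rates in Section~\ref{sec:rates}}
By the last example, optimal rates cannot be imported from $\R^J$ through a
bi-Lipschitz map. Instead we build an approximant that is refined only where
$\hp$ nearly folds, and we show that such places are rare enough to cost only a
constant factor. The resulting bound is optimal among all kernels with the same
H\"older regularity (Proposition~\ref{prop:lower}). We also compare the Maximum
Mean Discrepancy with the Wasserstein distance, and we obtain the minimax
regression rate for arbitrary input distributions.

\section{Exactly Universal Kernels from Random Landmarks}\label{sec:univ}

\subsection{The Volume of Approximate Bisectors}

A landmark is of little use for a pair $(x,y)$ when it is almost equidistant
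from $x$ and $y$. To measure the set of such landmarks, we use the sum and the
difference of $d_x$ and $d_y$, in the manner of elliptic coordinates. Their
gradients are orthogonal, so that the gradient of the sum is tangent to the
level sets of the difference. This allows a volume comparison inside an
arbitrarily thin neighbourhood of the bisector.

\begin{theorem}\label{thm:bisector}
Let $x\neq y\in\Omega$, $r:=d(x,y)$ and $\eta>0$. The set
$Z:=\{z\in\Omega:|d(x,z)-d(y,z)|\leq\eta\}$ satisfies
\begin{equation}\label{eq:bisector}
m(Z)\leq C(K,N)\,\min(\Theta,r^{-N})\,\frac{\eta}{r}.
\end{equation}
\end{theorem}

\begin{proof}
Since $m(Z)\leq1$, $\Theta\geq1$ and $r\leq2$, we may assume $\eta\leq r/8$. Set
$u:=(d_x-d_y)/2$ and $v:=(d_x+d_y)/2$. By (R2), almost everywhere,
\begin{equation}\label{eq:orth}
\langle\nabla u,\nabla v\rangle=0,\qquad
|\nabla v|^2=1-|\nabla u|^2,\qquad
\langle\nabla u,\nabla d_x\rangle=|\nabla u|^2 .
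\end{equation}
Choose a smooth $\psi:\R\to[0,1]$ supported in $[-\eta,\eta]$ and equal to $1$
on $[-\eta/2,\eta/2]$, so that $\psi(u)=1$ on $Z$. Let
$\Psi(t):=\int_t^{\infty}\psi\in[0,2\eta]$. Let $w(t):=t^{1-N}e^{-bt}$, which
satisfies $w'=-\ell w$.

\textit{Step 1: the energy of $u$ near the bisector.} Choose a smooth
$\chi:\R\to[0,1]$ supported in $[r/8,6]$, equal to $1$ on $[r/4,5]$,
non-increasing on $[r/4,\infty)$, and such that $\chi'\leq16/r$. For
$\phi:=\Psi(u)\,(w\chi)(d_x)$, the last identity of \eqref{eq:orth} gives
\[
-\langle\nabla\phi,\nabla d_x\rangle
=\psi(u)|\nabla u|^2(w\chi)(d_x)+\phi\,\ell(d_x)-\Psi(u)\,(w\chi')(d_x).
\]
When we apply (R3), the middle term cancels with the right-hand side. As
$\chi'$ is positive only within $[r/8,r/4]$, we obtain
\begin{equation}\label{eq:step1}
\int\psi(u)|\nabla u|^2(w\chi)(d_x)\dd m
\leq\int\Psi(u)\,(w\chi')(d_x)\dd m
\leq 4\cdot 8^N\,\eta\,\frac{m(B(x,r/4))}{r^N}.
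\end{equation}

\textit{Step 2: comparison along the bisector.} By the triangle inequality
$v\geq r/2$, so the function $t:=v-r/4$ is at least $r/4$. On the set
$\{|u|\leq\eta\}$ we have
\begin{equation}\label{eq:t}
t\leq\min(d_x,d_y),\qquad d_x\leq t+3r/8\leq 3t .
\end{equation}
Let $\zeta(t):=(4-t)_+^2$ and $G:=w\zeta$, and take now $\phi:=\psi(u)G(t)$. This
function has compact support, and by \eqref{eq:t} it vanishes near $x$ and near
$y$. We apply (R3) at $x$ and at $y$ and take the average. Since $\ell$ is
decreasing, \eqref{eq:t} yields
\[
-\int\langle\nabla\phi,\nabla v\rangle\dd m\leq\int\psi(u)\,G(t)\,\ell(t)\dd m .
\]
By \eqref{eq:orth} the derivative of $\psi$ does not contribute on the left, and
\[
-\langle\nabla\phi,\nabla v\rangle=\psi(u)\,(-G'(t))\,(1-|\nabla u|^2).
\]
Using $-G'=\ell G+w|\zeta'|$, we arrive at
\begin{equation}\label{eq:step2}
\int\psi(u)\,w(t)|\zeta'(t)|\dd m\leq\int\psi(u)\,(-G'(t))\,|\nabla u|^2\dd m .
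\end{equation}

\textit{Step 3: conclusion.} On $Z$ we have $t\leq2$, so the left-hand side of
\eqref{eq:step2} is at least $4w(2)m(Z)$. The integrand on the right vanishes
unless $|u|\leq\eta$ and $t<4$. At such points $d_x\in[r/4,5]$ by \eqref{eq:t},
hence $\chi(d_x)=1$, and
\[
-G'(t)\leq\big(16\,\ell(r/4)+8\big)w(t)\leq\frac{C(K,N)}{r}\,w(d_x),
\]
where we used $w(t)\leq 3^{N-1}e^{5b}w(d_x)$. Combining with \eqref{eq:step1},
\[
m(Z)\leq C(K,N)\,\frac{\eta}{r}\,\frac{m(B(x,r/4))}{r^N}.
\]
Finally, $m(B(x,r/4))$ is at most $\Theta r^N$ by definition, and at most
$m(B(o,2))\leq C(K,N)$ by (R1).
\end{proof}

The order $\eta/r$ is attained in $\R^N$.

\subsection{Universality of \texorpdfstring{$\hat k$}{the Distance Kernel}}

For $x\in\X$ and $\sigma\geq0$, we define the \textit{ambiguity radius}
\[
R_\sigma(x):=\max\{d(x,y):y\in\X,\ \|\hp(x)-\hp(y)\|\leq\sigma\}.
\]
It is non-decreasing in $\sigma$ and at most $2$. By compactness it is upper
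semi-continuous in $(x,z_1,\dots,z_J)$, hence measurable.

\begin{lemma}\label{lem:tail}
Let $J>s$ and $\kappa:=1+NJ/(J-s)$. For all $x\in\X$ and $\sigma,r>0$,
\begin{equation}\label{eq:tail}
\P(R_\sigma(x)>r)\leq C\,(\sigma/r^{\kappa})^{J-s}.
\end{equation}
If the space is non-collapsed, the same bound holds with $\kappa=1$ and with
$C_\Theta$ in place of $C$.
\end{lemma}

\begin{proof}
We treat both cases at once, with $\gamma:=N+1$ in the first and $\gamma:=1$ in
the second. In both cases $\kappa=(\gamma J-s)/(J-s)$. We may assume
$\sigma\leq r<2$, since otherwise the probability vanishes or the bound exceeds
$1$ for $C$ large.

If $\|\hp(x)-\hp(y)\|\leq2\sigma$, then every landmark satisfies
$|d(x,z_j)-d(y,z_j)|\leq2\sqrt J\sigma$. By independence and
Theorem~\ref{thm:bisector}, this has probability at most
$C(\sigma/d(x,y)^\gamma)^J$.

For each $\rho\in\{r,2r,4r,\dots\}$, fix a maximal $\sigma$-separated subset of
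$\{y\in\X:\rho<d(x,y)\leq2\rho\}$. It has at most $A(2\rho/\sigma)^s$ points. If
$R_\sigma(x)>r$, then one of the selected points $y$ satisfies
$\|\hp(x)-\hp(y)\|\leq2\sigma$, because $\hp$ is $1$-Lipschitz. Therefore
\[
\P(R_\sigma(x)>r)\leq C\sum_\rho\Big(\frac\rho\sigma\Big)^s
\Big(\frac{\sigma}{\rho^\gamma}\Big)^J\leq C\sigma^{J-s}r^{s-\gamma J}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:univ}
The following statements hold on every $\mathrm{RCD}(K,N)$ space, collapsed or
not.
\begin{itemize}
\item[i)] If $J>2s$, then almost surely $\hp$ is injective and $\hat k$ is
universal on $\X$.
\item[ii)] If $J>s$ and $P$ is a Borel probability measure on $\X$, then almost
surely $\hat H$ is dense in $L^p(P)$ for all $1\leq p<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Proof of i):} Fix $r\in(0,1)$. For $\sigma<r$, take a maximal
$\sigma$-separated subset of $\X$, which has at most $C\sigma^{-s}$ points.
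Suppose that $\hp(x)=\hp(y)$ for a pair with $d(x,y)>2r$. A point $p$ of the
subset with $d(p,x)\leq\sigma$ then satisfies $R_\sigma(p)\geq d(p,y)>r$. By
Lemma~\ref{lem:tail}, the probability that such a pair exists is at most
$C\sigma^{J-2s}r^{-\kappa(J-s)}$. It is thus zero, by letting $\sigma\to0$. We
conclude by taking a sequence of values of $r$ that tends to $0$.

\textbf{Proof of ii):} By Lemma~\ref{lem:tail}, for each $x$ we have $R_0(x)=0$
almost surely. By Fubini's theorem, almost surely $R_0(x)=0$ for $P$-almost
every $x$. Given $f\in\mathcal C(\X)$, consider the continuous functions
\[
g_n(\xi):=\min_{y\in\X}\big(f(y)+n\|\xi-\hp(y)\|\big).
\]
The functions $g_n\circ\hp$ lie in the uniform closure of $\hat H$ and are
bounded by $\|f\|_\infty$. By compactness, they converge to $f$ at every point
where $R_0=0$, and hence in $L^p(P)$. Since $\mathcal C(\X)$ is dense in
$L^p(P)$, the result follows.
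\end{proof}

Both conclusions concern null sets, so they remain true for any landmark law on
$\Omega$ that is absolutely continuous with respect to $m$. When $\X=\Omega$,
part i) shows that the residual error for the covering kernel of \cite{Tan25}
can be dropped for almost every choice of more than $2N$ centres. The same holds
for the truncated kernel of that paper, whatever its scale $q$, because
weighting the coordinates of $\hp$ does not affect injectivity. The landmarks
need not cover the space at all.

\subsection{Three Limiting Examples}

The count $N+1$ in part ii) is sharp in $\R^N$, where the distances to $N$
landmarks are invariant under the reflection in a hyperplane containing them.
The count $2N+1$ in part i) is sharp as well.

\begin{prop}
On the flat torus $\R^N/\Z^N$ with $N\geq2$, the map $\hp$ given by $2N$ uniform
landmarks fails to be injective with positive probability.
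\end{prop}

\begin{proof}
Let $x_0:=0$ and $y_0:=(\frac12,\dots,\frac12)$. For $e\in\{-1,1\}^N$ and a
small vector $\xi\perp e$, the point $z:=e/4+\xi$ is equidistant from $x_0$ and
$y_0$. The function $d(x,z)-d(y,z)$ is smooth in its three variables near
$(x_0,y_0,z)$. Its derivative with respect to $(x,y)$ in a direction
$(p,q)\in\R^{2N}$ is
\[
\|z\|^{-1}\left(\langle q-p,\xi\rangle-\tfrac14\langle p+q,e\rangle\right).
\]
If this vanishes for all such $e$ and $\xi$, then $q-p$ is parallel to every $e$
and $p+q$ is orthogonal to every $e$, so that $p=q=0$. We can therefore choose
$2N$ such points $z_j$ with linearly independent derivatives. By the implicit
function theorem, for all landmarks close to $(z_j)$ the equation
$\hp(x)=\hp(y)$ has a solution close to $(x_0,y_0)$.
\end{proof}

Next, the bilinearity in (R2) cannot be omitted. Consider the triangle
$\{(p,q):0\leq p\leq1,\ |q|\leq p/2\}$ with the $\ell^\infty$ distance. As a
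convex subset of a normed plane, it satisfies the non-Riemannian curvature
condition $\mathrm{CD}(0,2)$ \cite{Vil09}. The two points $(t,\pm t/2)$ are
equidistant from the origin and from every point of the triangle with $p\geq3t$.
Since $t$ can be arbitrarily small, no finite family of landmarks in the
triangle gives a universal kernel.

Finally, injectivity cannot be upgraded to a bi-Lipschitz bound. We use the
following construction of Colding and Naber \cite[Section 3]{CN13}. Let
$N\geq3$, and let $(T_\tau)_{\tau\in\R}$ be a smooth family of volume-preserving
diffeomorphisms of the round sphere $(\mathbb S^{N-1},g)$, equal to the identity
near a sequence of times tending to $-\infty$. Reparametrise it so that the
metrics $g_\tau:=T_\tau^*g$ satisfy
$|\partial_\tau g_\tau|,|\partial_\tau^2g_\tau|,|\nabla\partial_\tau g_\tau|\leq1$.
Then there are functions $\beta$ and $F$, with $\beta(t)\to1$, $F(t)\to-\infty$
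and $tF'(t)\to0$ as $t\to0$, such that
\begin{equation}\label{eq:CN}
\big((0,\infty)\times\mathbb S^{N-1},\ \mathrm dt^2+t^2\beta(t)^2g_{F(t)}\big),
\end{equation}
completed by a tip $o$, is a non-collapsed limit of $N$-manifolds with
non-negative Ricci curvature. They choose $(T_\tau)$ so as to bring any two
directions together. We do the same with any finite set of directions.

\begin{prop}\label{prop:nobilip}
For each integer $N\geq3$, there is a non-collapsed $\mathrm{RCD}(0,N)$ space
such that, for every finite family of landmarks,
\[
\inf_{x\neq y\in\Omega}\frac{\|\hp(x)-\hp(y)\|}{d(x,y)}=0 .
\]
\end{prop}

\begin{proof}
Fix orthogonal unit vectors $e,e'\in\R^N$. In dimension $N-1\geq2$, a
divergence-free vector field supported in a small ball can move a point in any
direction. Hence any $J$-tuple of points of $\mathbb S^{N-1}$ can be brought
into the open ball of radius $1/l$ around $e$ by a volume-preserving isotopy. By
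compactness of $(\mathbb S^{N-1})^J$, finitely many isotopies suffice for each
pair of integers $(J,l)$. Let $(T_\tau)$ run through all these isotopies, each
followed by its reverse, as $\tau\to-\infty$, and consider the space
\eqref{eq:CN}.

Write the landmarks other than $o$ as $z_j=(r_j,\omega_j)$. By construction,
there are $t_i\to0$ such that $T_{F(t_i)}(\omega_j)\to e$ for every $j$. In the
chart $(t,\omega)\mapsto(t/t_i)\,T_{F(t_i)}(\omega)$, the metric tensor divided
by $t_i^2$ converges to the Euclidean one, locally uniformly on
$\R^N\setminus\{0\}$. This follows from $\beta\to1$ and $tF'\to0$.

For $\delta\in[0,1/2)$, let $x_i^\delta$ be the point with coordinates
$e+\delta e'$. We bound $d(x_i^\delta,z_j)$ from below by the difference of the
radial coordinates. We bound it from above by passing through $(2t_i,\omega_j)$,
whose coordinates tend to $2e$. This gives
\[
-\sqrt{1+\delta^2}\leq\frac{d(x_i^\delta,z_j)-r_j}{t_i}
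\leq\sqrt{1+\delta^2}-2+o(1).
\]
Also $d(x_i^\delta,o)=t_i\sqrt{1+\delta^2}$. It follows that
$\|\hp(x_i^\delta)-\hp(x_i^0)\|\leq(\delta^2/2+o(1))\,t_i$, whereas
$d(x_i^\delta,x_i^0)=(\delta+o(1))\,t_i$. We let $i\to\infty$ and then
$\delta\to0$.
\end{proof}

\section{Rate-Optimal Distance Kernels}\label{sec:rates}

In this section the kernel is $\hat k_a$ from \eqref{eq:ka}, and $\hat H$ is its
RKHS. We assume $s+a>2$, which is automatic when $s\geq2$.

\subsection{Constructing an Approximant in \texorpdfstring{$\hat H$}{the RKHS}}

For $i\geq0$, let $\sigma_i:=2^{-i}$ and fix a maximal $\sigma_i$-separated
subset $\X_i$ of $\X$. It does not depend on the landmarks, and
$|\X_i|\leq C\sigma_i^{-s}$. We also set $c:=2\sqrt J+6$. The following
deterministic lemma combines a Whitney-type extension with a stopping rule, in
the spirit of adaptive approximation \cite{BS67}. The set $E_i$ is the region
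where we still refine at scale $\sigma_i$.

\begin{lemma}\label{lem:multi}
Let $\X\supset E_0\supset E_1\supset\cdots$, with $E_i=\emptyset$ for $i$ large.
Let $Q_i$ be the set of points of $\X_i$ that lie within distance $\sigma_i$ of
some point of $E_i$. For every $f\in\Lip$, there is $h\in\hat H$ such that:
\begin{itemize}
\item[i)] for each $x\in\X$, there is an index $i$ with $x\notin E_i$ and
$|h(x)-f(x)|\leq R_{c\sigma_i}(x)$;
\item[ii)] $\|h\|_{\hat H}\leq C+C\sum_{i\geq0}\sigma_i^{-a/2}\,\Sigma_i^{1/2}$,
where $\Sigma_i:=\sum_{p\in Q_i}R_{c\sigma_i}(p)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a smooth $\theta\geq0$ supported in $[-1,1]^J$ with
$\sum_{q\in\Z^J}\theta(\cdot-q)=1$. Let $x_{i,q}\in\X$ minimise
$\|\hp(\cdot)-\sigma_iq\|$, and define on $\R^J$
\[
g_i(\xi):=\sum_{q\in\Z^J}f(x_{i,q})\,\theta(\xi/\sigma_i-q).
\]
Let $p\in\X$, $\|\xi-\hp(p)\|<3\sigma_i$ and $i'\in\{i,i+1\}$. Every index $q$
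that contributes to $g_{i'}$ at $\xi$ satisfies
$\|\sigma_{i'}q-\hp(p)\|\leq(\sqrt J+3)\sigma_i$. By minimality
$\|\hp(x_{i',q})-\hp(p)\|\leq c\sigma_i$, and so
$|f(x_{i',q})-f(p)|\leq R_{c\sigma_i}(p)$. Since the translates of $\theta$ sum
to $1$, for every multi-index $\alpha$ we obtain
\begin{equation}\label{eq:gi}
\big|\partial^\alpha(g_{i'}-f(p))(\xi)\big|
\leq C_\alpha\,\sigma_i^{-|\alpha|}R_{c\sigma_i}(p),\qquad\text{with }C_0=1 .
\end{equation}

Choose smooth functions $\chi_i:\R^J\to[0,1]$, equal to $1$ within distance
$\sigma_i$ of $\hp(E_i)$, supported in the open $2\sigma_i$-neighbourhood of
$\hp(E_i)$, and such that
$|\partial^\alpha\chi_i|\leq C_\alpha\sigma_i^{-|\alpha|}$. Let $\chi_*$ be a
fixed smooth function with compact support, equal to $1$ on $W$. We define
\[
g:=\chi_*g_0+\sum_{i\geq0}\chi_i\,(g_{i+1}-g_i),\qquad h:=g\circ\hp ,
\]
where the sum is finite.

\textbf{Proof of i):} Let $\xi:=\hp(x)$, and let $i$ be the first index with
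$\chi_i(\xi)<1$. Then $\xi$ is at distance more than $\sigma_i$ from $\hp(E_i)$.
In particular $x\notin E_i$, and $\chi_{i'}(\xi)=0$ for all $i'>i$. The sum
telescopes, and $g(\xi)$ is a convex combination of $g_i(\xi)$ and
$g_{i+1}(\xi)$. We conclude by \eqref{eq:gi} with $p=x$ and $\alpha=0$.

\textbf{Proof of ii):} The support of $\chi_i$ is covered by the open balls of
radius $3\sigma_i$ centred at the points $\hp(p)$, $p\in Q_i$. By \eqref{eq:gi}
and the Leibniz rule, for every integer $l\geq0$,
\[
\|\chi_i(g_{i+1}-g_i)\|_{H^l(\R^J)}^2\leq C_l\,\sigma_i^{J-2l}\,\Sigma_i .
\]
The Sobolev norm is log-convex in $l$, so this also holds for $l=(J+a)/2$, where
$J-2l=-a$. The norm of $\chi_*g_0$ is at most $C$ because $|f|\leq1$. It remains
to use $\|h\|_{\hat H}\leq C\|g\|_{H^{(J+a)/2}(\R^J)}$.
\end{proof}

\subsection{Showing that the Approximation Cost is Optimal}

\begin{theorem}\label{thm:cost}
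Let $J>2s+a$ and $\eps\in(0,1]$. If the space is non-collapsed, then
\begin{equation}\label{eq:cost}
\big(\E\,\Lambda_{\hat k_a}(\eps)^2\big)^{1/2}\leq C_\Theta\,\eps^{1-(s+a)/2}.
\end{equation}
On any $\mathrm{RCD}(K,N)$ space, the left-hand side is at most
$C\eps^{1-(2N+1)(s+a)/2}$.
\end{theorem}

\begin{proof}
Let $\kappa$ be as in Lemma~\ref{lem:tail}. In the first case $\kappa=1$ and the
constants may depend on $\Theta$. In the second, $\kappa\leq2N+1$ because
$J>2s$.

By Theorem~\ref{thm:univ}, $\hp$ is almost surely injective, and then
$\sup_xR_\sigma(x)\to0$ as $\sigma\to0$ by compactness. The sets
$E_i:=\{x:R_{c\sigma_i}(x)>\eps\}$ are thus decreasing and eventually empty. For
every $f\in\Lip$, Lemma~\ref{lem:multi} gives a function $h$ with
$\|h-f\|_\infty\leq\eps$. The sets $E_i$ do not depend on $f$, so
\begin{equation}\label{eq:majorant}
\Lambda_{\hat k_a}(\eps)\leq C+C\sum_{i\geq0}\sigma_i^{-a/2}\,\Sigma_i^{1/2}.
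\end{equation}

Let $p\in Q_i$. There are $x,y\in\X$ with $d(p,x)\leq\sigma_i$,
$\|\hp(x)-\hp(y)\|\leq c\sigma_i$ and $d(x,y)>\eps$. Both $\hp(x)$ and $\hp(y)$
lie within $(c+1)\sigma_i$ of $\hp(p)$, hence $R_{(c+1)\sigma_i}(p)>\eps/2$. With
$r$ ranging over $\{\eps/2,\eps,2\eps,\dots\}$, we deduce
\[
\Sigma_i\leq4\sum_{p\in\X_i}\sum_r r^2\,\mathbf 1\{R_{(c+1)\sigma_i}(p)>r\}.
\]
Lemma~\ref{lem:tail} and the subadditivity of the square root give
\[
(\E\,\Sigma_i)^{1/2}\leq C\sigma_i^{-s/2}\sum_r
r\,\min(1,\sigma_i/r^\kappa)^{(J-s)/2}.
\]
We insert this in \eqref{eq:majorant} using Minkowski's inequality, and sum over
$i$ first. Since $J-s>s+a$, the terms decay geometrically on both sides of
$\sigma_i=r^\kappa$, so that
\[
\sum_{i\geq0}\sigma_i^{-(s+a)/2}\min(1,\sigma_i/r^\kappa)^{(J-s)/2}
\leq Cr^{-\kappa(s+a)/2}.
\]
As $\kappa(s+a)>2$, we conclude that
\[
\big(\E\,\Lambda_{\hat k_a}(\eps)^2\big)^{1/2}
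\leq C+C\sum_r r^{1-\kappa(s+a)/2}\leq C\eps^{1-\kappa(s+a)/2}.\qedhere
\]
\end{proof}

The kernel in Theorem~\ref{thm:cost} does not depend on $\eps$, and the supremum
over targets is inside the expectation. We make no claim of optimality for the
exponent in the collapsed case. In the non-collapsed case, no kernel of the same
regularity does better than \eqref{eq:cost}, however it is constructed. The
proof is a random sign argument, of the kind used in \cite{SS24}.

\begin{prop}\label{prop:lower}
Suppose that $\Theta<\infty$ and $\X=\Omega$. Let $a\in[0,2]$, and let $k$ be
any kernel on $\X$ such that $k(x,x)+k(y,y)-2k(x,y)\leq4\,d(x,y)^a$ for
$x\neq y$. If $\Theta(8\eps)^N<1$, then
\[
\Lambda_k(\eps)\geq\tfrac14\,(8^N\Theta)^{-1/2}\,\eps^{1-(N+a)/2}.
\]
\end{prop}

\begin{proof}
Let $x_1,\dots,x_n$ be a maximal $8\eps$-separated subset of $\Omega$. The balls
$B(x_i,8\eps)$ cover $\Omega$, so $n\geq\Theta^{-1}(8\eps)^{-N}>1$. As $\Omega$
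is connected, there are $y_i\in\Omega$ with $d(x_i,y_i)=4\eps$. By averaging over
all choices of signs, we find $e_i\in\{-1,1\}$ such that
\[
V:=\sum_{i=1}^ne_i\,\big(k(\cdot,x_i)-k(\cdot,y_i)\big)
\quad\text{satisfies}\quad\|V\|_H^2\leq4n(4\eps)^a .
\]
By the separation of the $x_i$, the function $f:=\sum_ie_i(4\eps-d_{x_i})_+$
belongs to $\Lip$, and it satisfies $f(x_i)=4\eps e_i$ and $f(y_i)=0$. If
$\|h-f\|_\infty\leq\eps$, then $\langle h,V\rangle_H\geq2\eps n$. Hence
$\|h\|_H\geq\eps\sqrt n\,(4\eps)^{-a/2}$.
\end{proof}

The kernel $\hat k_a$ satisfies the hypothesis, since $\hp$ is $1$-Lipschitz.
For $a<1$, its cost therefore has exactly the order $\eps^{1-(N+a)/2}$ with
$J=2N+1$, the least number of landmarks for which universality holds almost
surely on all these spaces. The case $a=0$ of the proposition gives the lower
bound $\eps^{1-N/2}$ for every kernel bounded by $1$, and $\hat k_a$ approaches
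this exponent as $a\to0$.

\paragraph{Comparison with the Wasserstein distance}
For probability measures $P,P'$ on $\X$, let $W_1(P,P')$ be their Wasserstein
distance and let
$\MMD(P,P'):=\|\int\hat k_a(\cdot,x)\dd(P-P')(x)\|_{\hat H}$.

\begin{corollary}
If the space is non-collapsed and $J>2s+a$, then for all $\delta\in(0,1]$,
\[
\E\,\sup\{W_1(P,P'):\MMD(P,P')\leq\delta\}\leq C_\Theta\,\delta^{2/(s+a)}.
\]
\end{corollary}

\begin{proof}
As $\X$ has diameter at most $2$, Kantorovich--Rubinstein duality reads
$W_1(P,P')=\sup_{f\in\Lip}\int f\dd(P-P')$. This is at most
$2\eps+\Lambda_{\hat k_a}(\eps)\MMD(P,P')$. We apply \eqref{eq:cost} with
$\eps:=\delta^{2/(s+a)}$.
\end{proof}

The squared norm of the kernel mean embedding is used in \cite{Tan25} as a
strictly convex functional on probability measures. Its convexity gap at
$(1-t)P+tP'$ equals $t(1-t)\MMD(P,P')^2$. For $\hat k_a$, the corollary thus
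quantifies this strict convexity in terms of $W_1$.

\subsection{Minimax Ridge Regression}

For an error measured in $L^2$, it is enough that $\hp$ rarely folds, and fewer
landmarks are needed. Let $(X_i,Y_i)_{i=1}^n$ be i.i.d.\ and independent of the
landmarks. The inputs follow an arbitrary law $P$ on $\X$, and
$Y_i=f(X_i)+\xi_i$ with $f\in\Lip$, $\E[\xi_i|X_i]=0$ and
$\E[\xi_i^2|X_i]\leq1$. The kernel ridge estimator is
\[
\hat h:=\argmin_{h\in\hat H}\ \frac1n\sum_{i=1}^n(Y_i-h(X_i))^2
+\lambda\|h\|_{\hat H}^2 .
\]

\begin{theorem}\label{thm:krr}
If the space is non-collapsed, $J>s+2$ and $\lambda=n^{-(s+a)/(s+2)}$, then
\[
\E\,\|\hat h-f\|_{L^2(P)}^2\leq C_\Theta\,n^{-2/(s+2)},
\]
where the expectation is over the sample and the landmarks.
\end{theorem}

\begin{proof}
Choose $l\geq0$ such that $\sigma:=\sigma_l$ is within a factor $2$ of
$n^{-1/(s+2)}$.

\textit{Approximation.} Since $J-s>2$, integrating the tail bound of
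Lemma~\ref{lem:tail} gives $\E R_t(x)^2\leq C_\Theta t^2$ for all $x\in\X$ and
$t>0$. We apply Lemma~\ref{lem:multi} with $E_i:=\X$ for $i<l$ and
$E_i:=\emptyset$ for $i\geq l$. Then $|h-f|\leq R_{c\sigma}$ on $\X$, and
$\E\,\Sigma_i\leq C_\Theta\sigma_i^{2-s}$ for $i<l$, while $\Sigma_i=0$ for
$i\geq l$. As $s+a>2$, this function $h$, which does not depend on the sample,
satisfies
\begin{equation}\label{eq:approx}
\E\,\|h-f\|_{L^2(P)}^2\leq C_\Theta\,\sigma^2,\qquad
\E\,\|h\|_{\hat H}^2\leq C_\Theta\,\sigma^{2-s-a}.
\end{equation}

\textit{Estimation.} We condition on the landmarks and use a leave-one-out
argument, as in \cite{Zha03,MR22}. Draw one more pair $(X_{n+1},Y_{n+1})$. Let
$\Gamma$ be the Gram matrix of the $n+1$ inputs, let
$S:=\Gamma(\Gamma+n\lambda I)^{-1}$, and let $\mathbf f:=(f(X_i))_{i\leq n+1}$.
We have $\Gamma_{ii}=1$, and $n\lambda\geq1$ because $a<2$. Jensen's inequality
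for the concave function $t\mapsto t/(t+n\lambda)$ then gives $S_{ii}\leq1/2$.

Let $\hat h_i$ be the estimator computed without the $i$-th pair. If $Y_i$ is
replaced by $\hat h_i(X_i)$, then $\hat h_i$ also minimises
$\sum_{j\leq n+1}(Y_j-h(X_j))^2+n\lambda\|h\|_{\hat H}^2$. Hence
$\hat h_i(X_i)=S_{ii}\hat h_i(X_i)+\sum_{j\neq i}S_{ij}Y_j$, which rearranges to
\[
(1-S_{ii})\big(\hat h_i(X_i)-f(X_i)\big)
=(S\mathbf f-\mathbf f)_i+\sum_{j\neq i}S_{ij}\xi_j .
\]
We square, take expectations and average over $i$. By exchangeability,
\begin{equation}\label{eq:loo}
\E\,\|\hat h-f\|_{L^2(P)}^2
\leq\frac{4}{n+1}\,\E\big[\|S\mathbf f-\mathbf f\|^2+\tr S^2\big].
\end{equation}
The vector $S\mathbf f$ is the ridge fit to noiseless data. Comparing with the
function $h$ of \eqref{eq:approx},
\[
\|S\mathbf f-\mathbf f\|^2
\leq\sum_{i=1}^{n+1}(h(X_i)-f(X_i))^2+n\lambda\|h\|_{\hat H}^2 .
\]
Each $\hat k_a(\cdot,X_i)$ is at squared distance at most $2\sigma^a$ from the
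span of $\{\hat k_a(\cdot,p):p\in\X_l\}$. The eigenvalues of $\Gamma$ beyond the
$|\X_l|$ largest therefore sum to at most $2(n+1)\sigma^a$, and
\[
\tr S^2\leq\tr S\leq|\X_l|+\frac{2(n+1)\sigma^a}{n\lambda}\leq C\sigma^{-s},
\]
since $\lambda$ is comparable to $\sigma^{s+a}$. We insert these two bounds in
\eqref{eq:loo} and average over the landmarks. By \eqref{eq:approx}, the risk is
at most $C_\Theta(\sigma^2+\lambda\sigma^{2-s-a}+\sigma^{-s}/n)$, and each of the
three terms is comparable to $n^{-2/(s+2)}$.
\end{proof}

This rate is minimax already when $\X$ is a Euclidean cube of dimension $s$
\cite{Sto82}. For inputs in a Euclidean space, Gaussian kernels are known to
achieve it up to logarithmic factors \cite{HS21}. If $P$ has a bounded density
with respect to $m$, then $N+3$ held-out inputs can serve as the landmarks. The
estimator then uses $N+3$ distances per observation and no other knowledge of
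the space beyond its dimension.

\end{document}
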